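# Lower Bounds for Minimizing Total Stretch Online

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online preemptive scheduling to minimize total *stretch*, the case of weighted flow time in which a job's weight is the reciprocal of its size. On a single machine we show that no deterministic algorithm has a competitive ratio below 2. This matches the ratio of SRPT and improves the previous lower bound of 1.19484. On $m\ge 2$ identical machines we prove a lower bound of $\frac73-\frac1m-\frac1{3m^2}$, which holds even for randomized algorithms that migrate jobs. Thus four or more machines are strictly harder than one. We also give a randomized single machine algorithm that is 1.842-competitive against an oblivious adversary, so the bound of 2 does not extend to randomized algorithms.

## 1. INTRODUCTION

When jobs of very different sizes share a system, a delay that is harmless to a long job can be intolerable to a short one. The *stretch* of a job, introduced by Bender et al. [4], accounts for this by dividing the time the job spends in the system by its size. Total stretch is a special case of weighted flow time, and unlike the general case it admits constant competitive online algorithms. In this paper we ask how small the constants can be.

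Consider first a single machine. Muthukrishnan et al. [11] showed that the *shortest remaining processing time* rule (SRPT) is 2-competitive, and that this is tight for SRPT. Their lower bound for arbitrary online algorithms was only about 1.04. Legrand et al. [8] raised it to 1.19484. This left open whether any algorithm does better than SRPT.

For multiple identical machines, SRPT is again constant competitive [11], and Becchetti et al. [3] obtained a constant ratio without migration. Chekuri, Khanna and Zhu [7] improved both results with an algorithm, SG, that sorts jobs into geometric size groups and favors the smallest group. It is 9.82-competitive with migration and 17.32-competitive without. We know of no published lower bound above 1.2 for any number of machines. Such bounds cannot tell us whether several machines are harder than one.

There is a reason why the lower bounds have been weak. In flow time problems, the adversary usually leads the algorithm into holding too many jobs, and then keeps it there with a long stream of very small jobs. For stretch this fails. Each job of the stream costs the adversary at least 1, and adds almost nothing to the stretch of a much larger waiting job. The stream must therefore use jobs comparable in size to those that wait. But then the algorithm can afford to finish the waiting jobs and delay the stream. A good construction has to make both responses expensive.

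**Results:** We show that every deterministic algorithm on a single machine has competitive ratio at least 2. Hence SRPT is an optimal deterministic algorithm for total stretch. If all sizes lie in $[1,P]$, our bound is $2/(1+1/\sqrt P)$. The proof uses one fixed sequence of jobs, and the adversary chooses only where to stop it.

For $m\ge2$ identical machines we prove a lower bound of
$$\frac73-\frac1m-\frac1{3m^2}.$$
This is $7/4$ for two machines, exceeds 2 for $m\ge4$, and tends to $7/3$. It holds for randomized algorithms that use migration, even though the adversary's schedules neither migrate nor preempt. Consequently, neither guarantee of [7] can be improved, for general $m$, to a constant below $7/3$. We do not show that this bound is tight.

Finally, we show that the first result needs the restriction to deterministic algorithms. A random choice between SRPT and a variant of SG with randomly shifted groups is 1.842-competitive on a single machine against an oblivious adversary.

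**Related Work:** For arbitrary weights on one machine, the first polylogarithmic ratio was obtained in [7], by an algorithm that knows the ratio of the largest to the smallest size. Azar and Touitou [1] later achieved a logarithmic ratio. A constant ratio is impossible, both deterministically [2] and with randomization [10]. On two or more machines the lower bounds are polynomial [7]. These constructions choose weights independently of sizes, so they do not apply to stretch. Offline, total stretch on one machine has an approximation scheme [5, 6].

We borrow several ideas. Leonardi and Raz [9] combined rounds of decreasing size with the threat of a stream to force an algorithm to waste machine time. A similar threat is used for weighted jobs in [7]. In Section 3 we use such threats only to constrain the algorithm, and collect the cost with a second stream at a different scale. Randomly shifting the groups of SG was proposed, without an analysis, in the conclusions of [7]. Lemma 4.1 is in essence the analysis of SRPT in [11]. We include a proof because we need it in additive form.

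**Model:** An instance has $n$ jobs. Job $x$ has a release date $r(x)\ge0$ and a size $p(x)>0$, which is revealed at time $r(x)$. Jobs may be preempted, but no job runs on two machines at once. If $x$ completes at time $C(x)$, its stretch is $(C(x)-r(x))/p(x)$. The *cost* of a schedule is the sum of the stretches.

A job is *alive* if it is released and unfinished, and *waiting* if it is alive and not running. Its *weight* is $1/p(x)$. The cost equals the integral over time of the weight of the alive jobs. Equivalently, it is $n$ plus the integral of the weight of the waiting jobs. In particular $\mathrm{OPT}\ge n$.

An algorithm $\mathcal A$ is $R$-competitive if $\mathbb E[\mathcal A(I)]\le R\cdot\mathrm{OPT}(I)+\beta$ for some constant $\beta$ and all instances $I$. The instance does not depend on the algorithm's random choices. Our lower bounds allow any $\beta$, and our upper bound has $\beta=0$.

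**Organization:** Section 2 gives the lower bound for a single machine, and Section 3 the lower bound for multiple machines. Section 4 presents the randomized algorithm. The three sections can be read independently.

## 2. THE SINGLE MACHINE LOWER BOUND

Fix $P>1$ and a positive integer $L$. Let $\theta=P^{-1/L}$, and let $K>1/\theta$ be an integer. Define sizes
$$s_i=P\theta^i\quad(0\le i\le L),\qquad s_{L+1}=1 .$$
Thus $s_0=P$, $s_L=s_{L+1}=1$, and $\theta s_{i-1}\le s_i\le s_{i-1}$ for $1\le i\le L+1$.

### 2.1 The Job Sequence

The sequence has phases $0,1,\dots,L+1$. Phase $i$ consists of $K^i$ jobs of size $s_i$. The single job of phase 0 is released at time 0. Set
$$T_0=P-1,\qquad T_i=T_{i-1}+K^is_i .$$
For $i\ge1$, the jobs of phase $i$ are released at the times $T_{i-1}+hs_i$, where $0\le h<K^i$. Let $I_i$ be the instance formed by phases $0,\dots,i$.

The first job of phase 1 arrives one time unit before the job of phase 0 can finish. After that, the jobs arrive back to back. This gives the following.

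PROPOSITION 1. *For every job $x$ outside phase 0, the jobs released before $x$ have total size $r(x)+1$.*

**Intuition:** The machine is always at least one unit of work behind. A schedule can pass this backlog from each job to the next, which adds $1/s$ to the stretch of a job of size $s$. Alternatively, it can leave the backlog in a job of size $y$ and set that job aside. Each later job of size $s$ then adds $s/y$ to the cost.

An offline schedule knows the last phase, which dominates the cost. If its jobs are large, the schedule passes the backlog on. If they are small, it sets the very first job aside. Either way it pays about 1 per job.

An online algorithm cannot switch cheaply from the first strategy to the second. The job it sets aside has about the same size as the jobs that come next, so for one phase it pays about 2 per job. If it never switches, it pays 2 per job once the size reaches 1.

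### 2.2 Analysis

Let $c=(1-\frac1{K\theta})^{-1}$. We first bound the optimum on every prefix.

LEMMA 2.1. *For $1\le i\le L+1$, $\;\mathrm{OPT}(I_i)\le c\,(1+1/\sqrt P)\,K^i$.*

PROOF. The number of jobs in $I_i$ is $\sum_{h\le i}K^h\le cK^i$. Their total size is
$$\sum_{h\le i}K^hs_h\;\le\;K^is_i\sum_{h\le i}(K\theta)^{h-i}\;\le\;cK^is_i .$$

Suppose we run the jobs in order of release. By Proposition 1, each job except the first waits exactly one time unit. All sizes are at least $s_i$, so the cost is at most $cK^i(1+1/s_i)$.

Suppose instead that we interrupt the first job at $T_0$, run every other job upon release, and finish the first job last. Its flow time equals the total size of the jobs, and every other job has stretch 1. The cost is at most $cK^i(1+s_i/P)$.

The product of $1/s_i$ and $s_i/P$ is $1/P$, so one of them is at most $1/\sqrt P$. □

LEMMA 2.2. *For every deterministic online algorithm $\mathcal A$ there is an $i\in\{1,\dots,L+1\}$ with $\mathcal A(I_i)\ge(1+\theta)K^i$.*

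PROOF. Run $\mathcal A$ on $I_{L+1}$. There are two cases.

- For some $1\le i\le L$, a job $x$ of phase $i-1$ is unfinished at time $T_i$. The instances $I_i$ and $I_{L+1}$ agree before $T_i$, so $x$ is also unfinished at $T_i$ when $\mathcal A$ runs on $I_i$. Since $r(x)\le T_{i-1}$, its stretch is at least $K^is_i/s_{i-1}=\theta K^i$. The jobs of phase $i$ contribute at least $K^i$ more.

- There is no such job. Then phases $0,\dots,L-1$ are finished by time $T_L$, and every job alive during $[T_L,T_{L+1})$ has size 1. Take a time $t$ in this interval, and let $x$ be the last job released by time $t$. By Proposition 1, the work released so far is $r(x)+2>t+1$. More than one unit of work therefore remains, so at least two jobs are alive. The interval has length $K^{L+1}$, and hence $\mathcal A(I_{L+1})\ge2K^{L+1}$. □

THEOREM 1. *On a single machine, every deterministic online algorithm for total stretch has competitive ratio at least $2/(1+1/\sqrt P)$ on instances with sizes in $[1,P]$, even if it knows $P$. For unrestricted sizes, the best deterministic competitive ratio is exactly 2.*

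PROOF. Let $\mathcal A$ be $R$-competitive. Apply Lemmas 2.1 and 2.2 and divide by $K^i\ge K$. We obtain
$$1+\theta\;\le\;R\,c\,(1+1/\sqrt P)+|\beta|/K .$$
First let $K\to\infty$, so that $c\to1$. Then let $L\to\infty$, so that $\theta\to1$. This proves the first statement. Letting $P\to\infty$ gives a lower bound of 2, which SRPT attains ([11], or Lemma 4.1 below). □

For the bound of 2 we may take $\theta$ rational and $P=\theta^{-L}$. Stretch is unchanged by scaling time, so that bound also holds for integer data.

## 3. THE MULTIPLE MACHINE LOWER BOUND

On $m$ machines, the cost of one job set aside is spread over $m$ streams, and the argument of Section 2 loses most of its force. We exploit a different weakness: an online algorithm can be made to waste machine time. Throughout this section $m\ge2$, and $\mathcal A$ is an $R$-competitive algorithm that may use randomization and migration.

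### 3.1 The Instances

Fix rational numbers $1\le p_1\le\dots\le p_k$, to be chosen in Section 3.3, and put
$$\tau_j=\frac{p_1+\dots+p_j}{m}.$$
Choose $\delta\in(0,1]$ so that every $p_j/m$ is an integer multiple of $\delta$. Arbitrarily small such $\delta$ exist.

Starting at time 0, we run rounds $k,k-1,\dots,1$ in this order. Round $j$ has two parts.

1. A *burst* of length $p_j$. One *big* job $B_j$ of size $p_j$ is released at its start. The burst is divided into steps of length $\delta$, and $m$ *tiny* jobs of size $\delta$ are released at the start of each step.
2. A *gap* of length $p_j/m$, in which nothing is released.

Let $T$ be the end of round 1. For a positive integer $N$ we define $k+1$ instances.

- The *main instance* $M(N)$ consists of all the rounds, followed by $m$ *unit* jobs of size 1 at each of the times $T,T+1,\dots,T+N-1$.
- The *threat instance* $H_j(N)$ agrees with the main instance until the end of burst $j$. It then extends that burst by $N$ further steps and stops.

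**Intuition:** In the main instance, an offline schedule runs $B_j$ at once and lets tiny jobs accumulate. It clears them during the gap, using all $m$ machines. The threat instances prevent the online algorithm from doing the same, so it works on big jobs almost only during the gaps. A big job can use just one machine, and therefore $B_j$ has about $p_j-\tau_j$ units of work left at time $T$, or more.

The unit jobs now force a choice. Keeping $B_j$ costs $1/p_j$ per time unit. Finishing it creates a permanent backlog of unit jobs, which costs at least about $p_j-\tau_j$ per time unit. We will choose the sizes to make these two costs equal.

### 3.2 Analysis

In this subsection $O(1)$ denotes a quantity that does not depend on $N$.

LEMMA 3.1. *$\mathrm{OPT}(M(N))\le mN+O(1)$ and $\mathrm{OPT}(H_j(N))\le(m+1)N+O(1)$. Both bounds are attained by non-preemptive schedules.*

PROOF. In round $j$ of $M(N)$, run $B_j$ on one machine throughout the burst, and run tiny jobs on the others. At the end of the burst $p_j/\delta$ tiny jobs remain, and they exactly fill the $m$ machines during the gap. Every round thus ends with no job left over. Each unit job can then run upon release.

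In $H_j(N)$, treat the earlier rounds in the same way. Run each tiny job of the extended burst upon release, and run $B_j$ last. The tiny jobs cost $mN+O(1)$, and the stretch of $B_j$ is $2+N\delta/p_j\le 2+N$. □

Let $Z_j$ be the total machine time that $\mathcal A$ spends on big jobs during burst $j$, not counting any extension. Since $\mathcal A$ is online, $Z_j$ has the same distribution on $M(N)$ and on $H_j(N)$, and this distribution does not depend on $N$.

LEMMA 3.2. $\mathbb E[Z_j]\le R(m+1)\delta$.

PROOF. Consider $H_j(N)$. Let $a$ be the start of burst $j$, and let $t$ be a time in its extension. The tiny jobs released in $[a,t]$ have total size at least $m(t-a)$. They have received at most $m(t-a)-Z_j$ units of processing. Hence at least $Z_j/\delta$ of them are alive, each of weight $1/\delta$.

The extension has length $N\delta$, so the cost is at least $NZ_j/\delta$. By Lemma 3.1,
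$$N\,\mathbb E[Z_j]/\delta\;\le\;R(m+1)N+O(1).$$
Divide by $N$ and let $N\to\infty$. □

Next we show that a big job is expensive during the final stream, whether or not the algorithm finishes it.

LEMMA 3.3. *Suppose a schedule for $M(N)$ has $q_j$ units of $B_j$ left at time $T$. Then its cost is at least*
$$mN+(N-1)\sum_{j=1}^k\min\{q_j,\,1/p_j\}.$$

PROOF. For $0\le u<N$, consider the cost accrued during the interval $[T+u,T+u+1)$. We count three disjoint sets of jobs.

First, the $m$ unit jobs released at $T+u$ are alive throughout the interval. They contribute $m$.

Second, let $F_u$ be the set of indices of the big jobs finished by time $T+u$. The unit jobs released before $T+u$ have total size $mu$, which is the entire capacity of $[T,T+u)$. At least $\sum_{j\in F_u}q_j$ of that capacity went to big jobs, so at least this much of their work remains. A unit job with remaining work $y\le1$ stays alive for at least $y$ more time. These jobs therefore contribute at least $\sum_{j\in F_u}q_j$.

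Third, each $B_j$ that is alive throughout the interval contributes $1/p_j$.

For each $j$, in all but at most one of the $N$ intervals, $B_j$ is either finished at the start or alive throughout. Summing over $u$ gives the bound. □

LEMMA 3.4. *For all real numbers $1\le p_1\le\dots\le p_k$,*
$$R\;\ge\;1+\frac1m\sum_{j=1}^k\min\{p_j-\tau_j,\;1/p_j\}.$$

PROOF. The right side is continuous in the sizes, so we may assume that they are rational. Run $\mathcal A$ on $M(N)$, and let $z_j$ be the processing that $B_j$ receives during bursts. Then $\sum_jz_j=\sum_jZ_j$.

The gaps after the release of $B_j$ have total length $\tau_j$, and $B_j$ runs on at most one machine at a time. Hence $q_j\ge p_j-\tau_j-z_j$, and
$$\min\{q_j,1/p_j\}\;\ge\;\min\{p_j-\tau_j,1/p_j\}-z_j .$$
Take expectations in Lemma 3.3 and apply Lemmas 3.1 and 3.2:
$$mN+(N-1)\Big(\sum_j\min\{p_j-\tau_j,1/p_j\}-kR(m+1)\delta\Big)\;\le\;RmN+O(1).$$
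Divide by $mN$, let $N\to\infty$, and then let $\delta\to0$. □

### 3.3 Choosing the Sizes

Set $p_0=1$. For $j\ge1$, let $p_j$ be the positive solution of
$$p_j-\frac1{p_j}\;=\;p_{j-1}-\frac1{p_{j-1}}+\frac{p_j}{m}. \tag{1}$$
There is exactly one, because $(1-\frac1m)p-\frac1p$ increases from $-\infty$ to $\infty$ on $p>0$. Since $p-1/p$ is increasing, (1) gives $p_j>p_{j-1}$. Summing (1) gives
$$p_j-\frac1{p_j}=\tau_j .$$
Thus the two terms of each minimum in Lemma 3.4 are equal. Also $p_j>\tau_j\ge j/m$, so $p_j\to\infty$.

LEMMA 3.5. $\displaystyle\frac1m\sum_{j\ge1}\frac1{p_j}\;\ge\;\frac43-\frac1m-\frac1{3m^2}.$

PROOF. Write $w_j=1/p_j$ and $d_j=w_{j-1}-w_j>0$. Then $w_0=1$, $w_j\to0$, and $\sum_{j\ge1}d_j=1$. Multiplying (1) by $w_jw_{j-1}$ gives
$$\frac{w_{j-1}}m\;=\;d_j+d_jw_jw_{j-1}\;=\;d_j+\frac{w_{j-1}^3-w_j^3-d_j^3}{3}.$$
The first equality shows that $d_j\le1/m$, and so $\sum_jd_j^3\le1/m^2$. Summing over $j\ge1$, we get
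$$\frac1m+\frac1m\sum_{j\ge1}w_j\;=\;1+\frac13-\frac13\sum_{j\ge1}d_j^3\;\ge\;\frac43-\frac1{3m^2}. \qquad\square$$

THEOREM 2. *On $m\ge2$ identical machines, every randomized online algorithm for total stretch has competitive ratio at least $\frac73-\frac1m-\frac1{3m^2}$. This holds even if the algorithm may migrate jobs and is compared only with non-preemptive schedules.*

PROOF. Apply Lemma 3.4 to the sizes $p_1,\dots,p_k$ defined by (1), let $k\to\infty$, and use Lemma 3.5. The only offline schedules in the argument are those of Lemma 3.1. □

## 4. RANDOMIZATION ON A SINGLE MACHINE

The adversary of Section 2 stops just after the algorithm sets a job aside. A randomized algorithm can hide the phase in which this happens. We show that this is enough to obtain a competitive ratio below 2.

### 4.1 Algorithm Description

Fix $\alpha>1$. The algorithm RSG draws $U$ uniformly from $[0,1)$ and sets $b_i=\alpha^{i+U}$ for every integer $i$. Group $i$ consists of the jobs with size in $[b_i,b_{i+1})$. At each time RSG finds the lowest group that contains an alive job. It runs the job of that group with the shortest remaining processing time.

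This is the single machine version of SG [7] with two changes: the groups are randomly shifted, and SRPT is used within each group.

Our final algorithm tosses one coin at the start. With probability $\lambda=\ln\alpha/(\alpha-1)$ it runs RSG, and otherwise it runs SRPT.

### 4.2 Analysis

Fix an optimal schedule. We use the following classical fact.

PROPOSITION 2 (Schrage [12]). *On a single machine, for every time $t$, SRPT finishes at least as many jobs by time $t$ as any other schedule.*

This remains true if the machine is available only during a prescribed finite union of intervals, since we can contract the unavailable periods to points.

LEMMA 4.1. *The cost of SRPT is at most $n+\mathrm{OPT}$.*

PROOF. Fix a time $t$ and a number $y>0$. Let $n^*$ be the number of jobs of size at most $y$ that are alive at $t$ in the optimal schedule. We claim that at most $n^*$ jobs of size at most $y$ are waiting at $t$ under SRPT.

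We may assume that one such job is waiting. Then the running job has remaining time at most $y$. Let $t_0$ be the earliest time such that, throughout $[t_0,t]$, SRPT runs jobs with remaining time at most $y$. Just before $t_0$, every alive job has remaining time greater than $y$. At most one of these jobs, the one then running, has remaining time at most $y$ at $t_0$. Call it $z$ if it exists.

Let $J$ be the set of jobs of size at most $y$ released in $[t_0,t]$. It contains every job of size at most $y$ that is alive at $t$ under SRPT. During $[t_0,t]$ the schedule is an SRPT schedule for $J\cup\{z\}$. By Proposition 2, it finishes at least as many jobs by time $t$ as the optimal schedule finishes from $J$. So at most $n^*+1$ jobs of $J\cup\{z\}$ are alive at $t$. One of them is running, which proves the claim.

The weight of a set of jobs is $\int_0^\infty\nu(y)\,y^{-2}\,dy$, where $\nu(y)$ counts its jobs of size at most $y$. Hence the waiting weight of SRPT is at all times at most the alive weight of the optimal schedule. Integrating over time proves the lemma. □

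Now fix $U$. Let $n_i(t)$ be the number of jobs of group $i$ alive at $t$ under RSG. Let $n^*_{\le i}(t)$ be the number of jobs of groups at most $i$ alive at $t$ in the optimal schedule.

LEMMA 4.2. *For all $i$ and $t$, $\;n_i(t)\le n^*_{\le i}(t)$.*

PROOF. Call a job *small* if its group is below $i$. Call a time *free* if RSG has no small job alive. RSG runs SRPT on group $i$ during the free times.

Suppose the optimal schedule has $k$ small jobs alive at $t$, and let $F$ be the set of jobs of group $i$ that it finishes by $t$. It suffices to show that RSG finishes at least $|F|-k$ jobs of group $i$ by $t$. Assume $|F|>k$, and obtain $F'$ from $F$ by deleting the $k$ jobs released last. By Proposition 2, we need only show that some schedule finishes $F'$ by $t$ using free time alone.

Let $r$ be the release date of a job in $F'$, and let $f$ be the total size of the jobs of $F'$ released in $[r,t]$. Let $\sigma\in[0,r]$ be minimal such that $[\sigma,r)$ contains no free time. Let $v$ be the total size of the small jobs released in $[\sigma,t]$. By time $\sigma$, RSG has finished all small jobs released before $\sigma$. So the free time in $[r,t]$, which equals the free time in $[\sigma,t]$, is at least $t-\sigma-v$.

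During $[\sigma,t]$ the optimal schedule does at least $v-kb_i$ work on small jobs. It also does at least $f+kb_i$ work on $F$, because the deleted jobs have size at least $b_i$ and are released no earlier than $r$. Hence $f\le t-\sigma-v$.

Thus, for every such $r$, the work of $F'$ released in $[r,t]$ fits in the free time of $[r,t]$. Any schedule that works on $F'$ at every free time at which it can therefore finishes $F'$ by $t$. □

LEMMA 4.3. *The expected cost of RSG is at most*
$$\Big(1+\frac1{\ln\alpha}\Big)n+\frac{\alpha}{\ln\alpha}\,(\mathrm{OPT}-n).$$

PROOF. Write $b(x)$ for the lower boundary of the group of job $x$. Suppose that at time $t$ RSG runs a job $x_t$ of group $g$. Let $Q^*(t)$ be the set of jobs waiting at $t$ in the optimal schedule, and let $\mu_i$ count those in groups at most $i$.

The optimal schedule runs at most one job, so Lemma 4.2 gives $n_i(t)\le\mu_i+1$. RSG therefore has at most $\mu_g$ waiting jobs in group $g$, at most $\mu_i+1$ in each group $i>g$, and none in lower groups. Its waiting weight is at most
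$$\sum_{i>g}\frac1{b_i}+\sum_i\frac{\mu_i}{b_i}\;=\;\frac1{(\alpha-1)\,b(x_t)}+\frac{\alpha}{\alpha-1}\sum_{x\in Q^*(t)}\frac1{b(x)} .$$

Let $D^*(x)$ be the total waiting time of $x$ in the optimal schedule. Integrating over time, the cost of RSG is at most
$$n+\frac1{\alpha-1}\sum_x\frac{p(x)}{b(x)}+\frac{\alpha}{\alpha-1}\sum_x\frac{D^*(x)}{p(x)}\cdot\frac{p(x)}{b(x)} .$$
For each $x$, the quantity $\log_\alpha(p(x)/b(x))$ is uniform on $[0,1)$. Hence $\mathbb E[p(x)/b(x)]=(\alpha-1)/\ln\alpha$. The lemma follows, since $D^*(x)$ does not depend on $U$ and $\sum_xD^*(x)/p(x)=\mathrm{OPT}-n$. □

THEOREM 3. *On a single machine there is a randomized online algorithm for total stretch whose competitive ratio against an oblivious adversary is at most $2-\frac{\ln6-1}{5}<1.842$.*

PROOF. Put $X=\mathrm{OPT}-n$. By Lemmas 4.1 and 4.3, the expected cost of the final algorithm is at most
$$(1-\lambda)(2n+X)+\lambda\Big(n+\frac{n+\alpha X}{\ln\alpha}\Big)\;=\;\Big(2-\frac{\ln\alpha-1}{\alpha-1}\Big)(n+X).$$
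Take $\alpha=6$. □

## 5. CONCLUSIONS

The deterministic competitive ratio of total stretch on a single machine is 2, and the randomized ratio is strictly smaller. We do not know the randomized ratio, and we have no reason to think that 1.842 is best possible.

For multiple machines a gap remains between our bound and the guarantees of [7]. It would be interesting to know whether $7/3$ is the correct limit when migration is allowed. Our construction applies equally with and without migration, so it leaves open whether migration improves the best competitive ratio. We also do not know whether a deterministic algorithm can beat 2 on two or three machines.

## 6. REFERENCES

[1] Y. Azar and N. Touitou. Improved online algorithm for weighted flow time. In *Proceedings of the 59th IEEE Symposium on Foundations of Computer Science*, 2018.

[2] N. Bansal and H.-L. Chan. Weighted flow time does not admit O(1)-competitive algorithms. In *Proceedings of the 20th ACM-SIAM Symposium on Discrete Algorithms*, 2009.

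[3] L. Becchetti, S. Leonardi, and S. Muthukrishnan. Scheduling to minimize average stretch without migration. In *Proceedings of the 11th ACM-SIAM Symposium on Discrete Algorithms*, 2000.

[4] M. Bender, S. Chakrabarti, and S. Muthukrishnan. Flow and stretch metrics for scheduling continuous job streams. In *Proceedings of the 9th ACM-SIAM Symposium on Discrete Algorithms*, 1998.

[5] M. Bender, S. Muthukrishnan, and R. Rajaraman. Approximation algorithms for average stretch scheduling. *Journal of Scheduling*, 7, 2004.

[6] C. Chekuri and S. Khanna. Approximation schemes for preemptive weighted flow time. In *Proceedings of the 34th ACM Symposium on Theory of Computing*, 2002.

[7] C. Chekuri, S. Khanna, and A. Zhu. Algorithms for minimizing weighted flow time. In *Proceedings of the 33rd ACM Symposium on Theory of Computing*, 2001.

[8] A. Legrand, A. Su, and F. Vivien. Minimizing the stretch when scheduling flows of divisible requests. *Journal of Scheduling*, 11, 2008.

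[9] S. Leonardi and D. Raz. Approximating total flow time on parallel machines. In *Proceedings of the 29th ACM Symposium on Theory of Computing*, 1997.

[10] A. Lindermayr. Weighted flow time does not admit constant-competitive randomized algorithms. arXiv:2611.30319, 2026.

[11] S. Muthukrishnan, R. Rajaraman, A. Shaheen, and J. Gehrke. Online scheduling to minimize average stretch. In *Proceedings of the 40th IEEE Symposium on Foundations of Computer Science*, 1999.

[12] L. Schrage. A proof of the optimality of the shortest remaining processing time discipline. *Operations Research*, 16, 1968.
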